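\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theo}{Theorem}
\newtheorem{obs}{Remark}
\newtheorem{propo}{Proposition}
\newtheorem{example}{Example}
\newtheorem{assum}{Assumption}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nh}[1]{\|#1\|_{\mathcal H}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\bv}{\mathbf{b}}

\begin{document}
\title{Periodic Delay-Free Sliding Manifolds for Every Stabilizable Linear System with Constant State Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a linear system with constant pointwise state delays and an input matrix of full column rank has a delay-free sliding manifold with exponentially stable sliding dynamics if and only if it is stabilizable, provided that the manifold may move periodically in time. Fixed smooth manifolds do not suffice. Hence Lyapunov redesign with a delay-free sliding variable is possible for every such stabilizable system. A super twisting controller that uses no past value of the state then rejects globally Lipschitz matched uncertainties with any known Lipschitz constant. These results follow from a theorem on Brockett's stabilization problem: every stabilizable linear retarded system with constant pointwise state and input delays is stabilized by a memoryless periodic state feedback. For detectable systems the same holds for output feedback, outside two explicit classes that both contain counterexamples.
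\end{abstract}

\section{Problem statement}
The object of this note is the time-delay system (TDS)
\begin{equation}
\label{ec:sys}
\begin{split}
\dot x(t)&=\sum_{j=0}^{m}A_jx(t-h_j)+B\big(u(t)+\delta(t,x_t)\big),\quad t\geq 0,\\
x(t)&=\varphi(t),\quad t\in[-h,0].
\end{split}
\end{equation}
Here $x(t)\in\R^n$, $0=h_0<h_1<\dots<h_m=h$, the matrix $B\in\R^{n\times k}$ has rank $k$, $\varphi$ is continuous, and $\delta$ is a matched uncertainty. The delays need not be commensurate. Let $\Delta(s):=sI-\sum_jA_je^{-sh_j}$. Our only hypothesis on the nominal system is its stabilizability \cite{Olbrot1978}:
\begin{assum}
\label{ass:stab}
$\rank\begin{pmatrix}\Delta(s)&B\end{pmatrix}=n$ whenever $\operatorname{Re}s\geq0$.
\end{assum}
If it fails, no controller steers all solutions to the origin, even for $\delta=0$.

\textit{Redesign on a fixed manifold}. Lyapunov redesign (LR) \cite{Gutman1979} adds a term $v$ to a nominal feedback and chooses it from an inequality of the form
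\begin{equation}
\label{ec:LR}
\dot V\leq-\|x(t)\|^2+2w^T(t)\big(v(t)+\delta\big).
\end{equation}
Gomez, Cruz-Ancona and Fridman \cite{Gomez2021} treat $w$ as a sliding variable and bring it to zero with the super twisting algorithm (STA) \cite{Levant1993,Moreno2011,Vidal2017}. This gives asymptotic stability with a continuous control signal. Their variable $w$ is a multiple of $B^TPx(t)$ and is therefore \textit{delay-free}. To obtain it, they assume that the nominal closed loop has a Lyapunov-Krasovskii functional in which the present state appears only through $x^T(t)Px(t)$. The LMI design in \cite{Gouaisbaut2002} also rests on sufficient conditions. Such restrictions cannot be removed by a better choice of functional, since there are stabilizable systems for which every fixed smooth delay-free manifold carries unstable sliding dynamics (Section \ref{sec:ex}).

\textit{Designs with memory}. General stabilizable systems are handled by giving the controller a memory: distributed delays \cite{Olbrot1978}, a dynamic compensator of sufficiently high order \cite{Kamen1985}, or generalized sampling and holding \cite{Logemann2005}. Recent sliding mode designs likewise use functionals of the whole infinite-dimensional state \cite{Balogoun2022}, or predictors and observers \cite{Pinto2025}.

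\textit{Periodic gains}. One may instead let the manifold move. The sliding dynamics is then a system with state \textit{and} input delays, closed by a memoryless time-varying gain. To decide whether a stabilizing gain of this type exists is Brockett's problem \cite{Brockett1999,Moreau2004}, which was raised for loops with delay in \cite{Insperger2008}. For plants without state delays, switching the gain off for longer than the delay makes the monodromy operator finite-dimensional. This is the act-and-wait method \cite{Insperger2006}; see \cite{Zhou2022,Zhang2026} for fixed-time and prescribed-time stabilization of such plants by delayed feedback. With state delays, waiting leaves infinitely many modes in general. Related tools include averaging \cite{Shujaee1997}, a generic result for extended time-delayed feedback \cite{Sieber2015}, numerical optimization of Floquet multipliers \cite{Michiels2019}, and convex sufficient conditions for constant gains \cite{Braghini2026}. To our knowledge, no necessary and sufficient condition has been given for general systems with state delays.

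\textit{Contribution}. We prove that a periodic gain can replace the memory.
\begin{enumerate}
\item Every stabilizable linear retarded system with constant pointwise state and input delays is stabilized by some $u(t)=K(t)x(t)$ with $K$ smooth and periodic, at any rate allowed by the uncontrollable modes. For detectable systems this extends to output feedback outside two explicit exceptional classes (Theorem \ref{th:memoryless}).
\item For system \eqref{ec:sys}, Assumption \ref{ass:stab} is equivalent to the existence of a periodic delay-free manifold with exponentially stable sliding dynamics. It is also equivalent to the existence of a periodic functional satisfying \eqref{ec:LR} with a delay-free $w$ (Theorem \ref{th:manifold}).
\item On this manifold the STA alone, with constant gains and no delayed measurement, globally stabilizes \eqref{ec:sys} for all globally Lipschitz uncertainties with a known constant (Theorem \ref{th:sta}).
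\end{enumerate}
These are existence results, and we give no useful bound on the period or the size of $K$. The alternation of acting and waiting comes from \cite{Insperger2006}. We add two ingredients. The first is a uniformly bounded gain that removes any prescribed finite number of controllable and observable modes from \textit{one} solution. The second is a way to stabilize \textit{all} solutions with a number of such gains that does not depend on how many modes are removed.

Section \ref{sec:mem} deals with memoryless stabilization and Section \ref{sec:LR} with the redesign. Examples are given in Section \ref{sec:ex} and conclusions in Section \ref{sec:conc}. The gain for a single solution is constructed in the Appendix.

We write $\|\cdot\|$ for Euclidean and operator norms, $x_t(\theta)=x(t+\theta)$, and $\mathcal X=C([-h,0],\R^n)$, with supremum norm $\nh{\cdot}$. The set $C_c^\infty(J)$ consists of the smooth functions with compact support in the interior of the interval $J$, and $*$ denotes convolution. The letter $c$ stands for positive constants that may change from line to line. A linear delay equation is \textit{$\nu$-stable} if, for some $c$ and some $\nu'>\nu$, every solution starting at any time $t_0$ is bounded by $ce^{-\nu'(t-t_0)}$ times the supremum norm of its initial function. Thus $0$-stability is exponential stability.

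\section{Memoryless periodic stabilization of TDS}
\label{sec:mem}
In this section and in the Appendix we study the general retarded plant
\begin{equation}
\label{ec:plant}
\dot x(t)=\sum_{j=0}^m\big(A_jx(t-h_j)+B_ju(t-h_j)\big),\qquad y(t)=\sum_{j=0}^mC_jx(t-h_j),
\end{equation}
with real matrices of arbitrary compatible sizes. Put
\begin{equation*}
B(s):=\sum_jB_je^{-sh_j},\qquad C(s):=\sum_jC_je^{-sh_j},\qquad G(s):=C(s)\Delta(s)^{-1}B(s).
\end{equation*}
We call the plant \textit{exceptional} if one of the following holds:
\begin{itemize}
\item[(E1)] $G$ is rational;
\item[(E2)] $G(s)=G_0(s)\cv\bv^T$ with a scalar function $G_0$ and constant real vectors $\cv,\bv$, and $C(s)B(s)$ is a nonzero constant matrix.
\end{itemize}
In (E1) the delays are invisible from input to output. In (E2) the plant is in effect a single loop of relative degree one whose high-frequency gain contains no delay.

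\begin{theo}
\label{th:memoryless}
Let $\nu\geq0$. Suppose that $y(t)=x(t)$, or that plant \eqref{ec:plant} is not exceptional. There is a periodic gain $K$ of class $C^\infty$ such that the closed loop with $u(t)=K(t)y(t)$ is $\nu$-stable if and only if
\begin{equation}
\label{ec:hautus}
\rank\begin{pmatrix}\Delta(s)&B(s)\end{pmatrix}=\rank\begin{pmatrix}\Delta(s)\\C(s)\end{pmatrix}=n\qquad\text{for }\operatorname{Re}s\geq-\nu.
\end{equation}
\end{theo}

We first introduce the objects used in the proof.

\textit{Impulse response}. Let $X$ be the fundamental matrix of the free system, with $X(0)=I$ and $X(t)=0$ for $t<0$. Then $G$ is the Laplace transform of
\begin{equation*}
g(t):=\sum_{i,j}C_iX(t-h_i-h_j)B_j.
\end{equation*}
The nonnegative integer combinations of the delays form a locally finite set of \textit{break points}. By the method of steps, $g$ is an exponential polynomial between consecutive break points. Its jump at $\tau$ is $D_\tau:=\sum_{h_i+h_j=\tau}C_iB_j$. In particular, $g(0^+)=D_0$ and $C(s)B(s)=\sum_\tau D_\tau e^{-s\tau}$. We shall use three conditions:
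\begin{itemize}
\item[(C1)] $D_\tau\neq0$ for some $\tau>0$;
\item[(C2)] for some vector $\cv$ with $\cv^TD_0=0$, the function $\cv^Tg$ is not analytic on $(0,\infty)$;
\item[(C3)] $g$ is not analytic on $(0,\infty)$, and the span $\mathcal Y_0$ of the columns of $g(t)$, $0<t<h_1$, has dimension at least two.
\end{itemize}

\textit{Spectral decomposition}. We recall some facts from \cite[Ch.~7]{Hale1993}. Let $S(t)$ be the semigroup of the free system on $\mathcal X$. For $\gamma\geq0$, let $E_\gamma$ be the finite-dimensional real spectral subspace of the characteristic roots with real part at least $-\gamma$. Let $P_\gamma$ be the spectral projection onto $E_\gamma$, and write $S(t)|_{E_\gamma}=e^{\Lambda t}$. For some $\alpha_\gamma>0$,
\begin{equation}
\label{ec:tail}
\|S(t)(I-P_\gamma)\|\leq ce^{-(\gamma+\alpha_\gamma)t},\qquad t\geq0.
\end{equation}
There is a linear map $\Psi:\R^n\to E_\gamma$ such that $\frac{d}{dt}P_\gamma x_t=\Lambda P_\gamma x_t+\Psi f(t)$ when a forcing $f$ is added to the free system. If $l$ is a left eigenvector of $\Lambda$ with eigenvalue $\lambda$, then $\psi=l\Psi$ is a nonzero row vector and $\psi\Delta(\lambda)=0$.

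Consequently, for an input supported in $(0,\tau-h)$,
\begin{equation}
\label{ec:moment}
P_\gamma x_\tau=e^{\Lambda\tau}\big(P_\gamma x_0+\mu(u)\big),\qquad \mu(u):=\int_0^\infty e^{-\Lambda s}\mathcal Bu(s)\,ds,\qquad \mathcal B:=\sum_je^{-\Lambda h_j}\Psi B_j.
\end{equation}
Let $\mathcal R\subset E_\gamma$ be the controllable subspace of $(\Lambda,\mathcal B)$. For every nondegenerate interval $J\subset(0,\infty)$, the map $\mu$ sends $C_c^\infty(J)$ onto $\mathcal R$. For $\chi\in E_\gamma$, let $y_\chi$ be the free output with $x_0=\chi$. It is an analytic function of $t$. Let $\mathcal U:=\{\chi\in E_\gamma:y_\chi\equiv0\}$.

Finally, for $K\in C_c^\infty((0,\tau-h))$, let $M_K:\mathcal X\to\mathcal X$ be the map $x_0\mapsto x_\tau$ under $u=K(t)y$. It coincides with $S(\tau)$ on $\mathcal U$. By this and \eqref{ec:moment}, both $\mathcal U$ and $P_\gamma^{-1}(\mathcal R)$ are invariant under all the operators $M_K$ and $S(t)$.

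\begin{IEEEproof}[Proof of Theorem \ref{th:memoryless}]
The proof has four parts.

\textit{1) Necessity}. Suppose $\psi\neq0$, $\psi\Delta(\lambda)=0$ and $\psi B(\lambda)=0$. Differentiation shows that
\begin{equation}
\label{ec:eta}
\eta(t):=\psi x(t)+\sum_j\int_{t-h_j}^te^{\lambda(t-s-h_j)}\psi\big(A_jx(s)+B_ju(s)\big)ds
\end{equation}
satisfies $\dot\eta=\lambda\eta$ for every input. An initial function with $\psi x(0)\neq0$ that is concentrated near $0$ gives $\eta(0)\neq0$. Hence $\nu$-stability forces $\operatorname{Re}\lambda<-\nu$. Similarly, if $\Delta(\lambda)x^0=0$ and $C(\lambda)x^0=0$ with $x^0\ne0$, then $e^{\lambda t}x^0$ solves the closed loop for every $K$, and again $\operatorname{Re}\lambda<-\nu$.

\textit{2) Reductions}. Multiplying $x$, $u$ and $y$ by $e^{\nu t}$ replaces $s$ by $s-\nu$ in $\Delta$, $B$ and $C$. It preserves the feedback law and the exceptional classes. So we assume \eqref{ec:hautus} with $\nu=0$.

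We may also replace the plant by its dual, whose state, input and output matrices are $A_j^T$, $C_j^T$ and $B_j^T$. Indeed, for $s<t$ the closed-loop fundamental matrix satisfies the adjoint equation \cite[Ch.~6]{Hale1993}
\begin{equation*}
-\partial_sX_K(t,s)=\sum_jX_K(t,s+h_j)A_j+\sum_{i,j}X_K(t,s+h_i+h_j)B_iK(s+h_j)C_j.
\end{equation*}
Hence $(t,s)\mapsto X_K(-s,-t)^T$ is the fundamental matrix of the dual plant under the gain $K(-t)^T$, and the two loops are exponentially stable together.

We claim that a nonexceptional plant, or else its dual, satisfies one of (C1)--(C3). Since $G$ is not rational, $g$ is not a single exponential polynomial, so it is not analytic on $(0,\infty)$. Suppose all three conditions fail. The failure of (C2) gives $D_0\neq0$. The failure of (C3) then shows that $\mathcal Y_0$ is a line, equal to the range of $D_0$. For $\cv\perp\mathcal Y_0$, the function $\cv^Tg$ is analytic on $(0,\infty)$ because (C2) fails. It vanishes on $(0,h_1)$, hence everywhere. So the columns of $g$ lie in one fixed line. The failure of (C1) gives $C(s)B(s)=D_0$. If the three conditions fail for the dual too, then the rows of $g$ also lie in a fixed line, and (E2) holds. This proves the claim.

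\textit{3) Construction of the gain under one of} (C1)--(C3). Let $e_1,\dots,e_N$ be a basis of $E_0$. If $N=0$, take $K=0$. Otherwise fix $\beta>0$ with $\|S(t)\|\leq ce^{\beta t}$, and set
\begin{equation}
\label{ec:choice}
q:=\frac{N\beta+1}{\alpha_0},\qquad\gamma:=(q+N)\beta+1.
\end{equation}
The objects $\Lambda$, $\mathcal R$ and $\mathcal U$ now refer to this $\gamma$.

For a left eigenvector $l$ of $\Lambda$ we have $l\mathcal B=\psi B(\lambda)$. By \eqref{ec:hautus}, all uncontrollable eigenvalues of $(\Lambda,\mathcal B)$ therefore have negative real part, and so $E_0\subset\mathcal R$. An eigenvector of $\Lambda|_{\mathcal U}$ has the form $e^{\lambda\theta}x^0$ with $\Delta(\lambda)x^0=0$ and $C(\lambda)x^0=0$. Thus $\Lambda|_{\mathcal U}$ is Hurwitz.

By Proposition \ref{prop:one} in the Appendix, there are $\tau>h$ and $\kappa>0$ such that every $\chi\in\mathcal R$ admits a gain with
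\begin{equation}
\label{ec:kill}
K\in C_c^\infty((0,\tau-h)),\qquad\sup_t\|K(t)\|\leq\kappa,\qquad P_\gamma M_K\chi\in\mathcal U.
\end{equation}
By Gronwall's inequality, $\|M_K\|$ is bounded uniformly over these gains.

Let $T>0$ be a waiting time. We define gains $K_i$ and operators $Q_i:=S(T)M_{K_i}$ for $i=1,\dots,N$ recursively. Put $\varphi_1:=e_1$ and $\varphi_i:=Q_{i-1}\cdots Q_1e_i$. By invariance $P_\gamma\varphi_i\in\mathcal R$, and we choose $K_i$ as in \eqref{ec:kill} for $\chi=P_\gamma\varphi_i$. The gains depend on $T$, but the constants below do not.

We have $\|Q_i\|\leq ce^{\beta T}$. Applying \eqref{ec:tail} to the last waiting interval gives
\begin{equation*}
\nh{\varphi_i}\leq ce^{(i-1)\beta T},\qquad\nh{(I-P_\gamma)\varphi_i}\leq ce^{((i-2)\beta-\gamma)T},
\end{equation*}
where the second quantity is zero for $i=1$. Now write
\begin{equation*}
Q_i\varphi_i=Q_i(I-P_\gamma)\varphi_i+S(T)(I-P_\gamma)M_{K_i}P_\gamma\varphi_i+S(T)P_\gamma M_{K_i}P_\gamma\varphi_i.
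\end{equation*}
The last term belongs to $\mathcal U$. The other two have norm at most $ce^{((i-1)\beta-\gamma)T}$. The operators $Q_{i+1},\dots,Q_N$ preserve $\mathcal U$, so
\begin{equation}
\label{ec:basis}
\dist(Q_N\cdots Q_1e_i,\mathcal U)\leq ce^{(N\beta-\gamma)T},\qquad i=1,\dots,N.
\end{equation}

Let $\Phi:=Q_N\cdots Q_1S(qT)$ and $\nh{\varphi}\leq1$. Then $S(qT)\varphi$ is a combination of the $e_i$ with coefficients bounded by $ce^{q\beta T}$, plus a remainder of norm at most $ce^{-q\alpha_0T}$. From \eqref{ec:basis} and \eqref{ec:choice},
\begin{equation*}
\dist(\Phi\varphi,\mathcal U)\leq ce^{((q+N)\beta-\gamma)T}+ce^{(N\beta-q\alpha_0)T}=2ce^{-T}.
\end{equation*}
Fix $T$ so large that the right side is less than one, and let $\Theta:=qT+N(\tau+T)$. The operator induced by $\Phi$ on $\mathcal X/\mathcal U$ has norm less than one. The restriction $\Phi|_{\mathcal U}=e^{\Lambda\Theta}|_{\mathcal U}$ has spectral radius less than one. Hence the spectral radius of $\Phi$ is less than one.

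Define $K$ on $[0,\Theta]$ as follows. It is zero for a time $qT$. Then, for $i=1,\dots,N$, it follows $K_i$ for a time $\tau$ and is zero for a time $T$. Its $\Theta$-periodic extension is smooth and vanishes on $[-h,0]$. Therefore $x_{(i+1)\Theta}=\Phi x_{i\Theta}$ along closed-loop solutions, and the loop is exponentially stable.

\textit{4) Exceptional plants with $y=x$}. Here $\Delta(s)G(s)=B(s)$. The functions $e^{-sh_j}$ are linearly independent over the rational functions.

In case (E1) this gives $G=(sI-A_0)^{-1}B_0$ and $A_jG+B_j=0$ for $j\geq1$. As $G$ is strictly proper, $B_j=0$ and $A_jG=0$ for $j\geq1$. So $A_1,\dots,A_m$ vanish on the controllable subspace $\mathcal Y$ of $(A_0,B_0)$.

In case (E2), $B(s)=B_0=\lim_{s\to+\infty}sG(s)$ has range $\mathcal Y:=\operatorname{span}\cv$. The identity $\Delta G=B_0$ shows that $\Delta(s)\cv$ is parallel to $\cv$ for all $s$. Hence $A_j\cv\in\mathcal Y$ for every $j$.

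In both cases $\mathcal Y$ is invariant under all $A_j$ and contains the ranges of all $B_j$. The quotient system on $\R^n/\mathcal Y$ has no input, and it is exponentially stable by \eqref{ec:hautus}. The system on $\mathcal Y$ is either controllable and free of delays, or scalar with a nonzero undelayed input. A constant gain stabilizes it, by pole placement in the first case and by high gain in the second. The resulting cascade is exponentially stable.
\end{IEEEproof}

\begin{obs}
For output feedback, neither exceptional class can be dropped. The double integrator with position output belongs to (E1). Its closed loop has zero trace for every $K(t)$, so it is never exponentially stable. The plant
\begin{equation*}
\dot x_1(t)=x_1(t)+x_2(t-1),\qquad\dot x_2(t)=x_1(t)+u(t),\qquad y=x_2,
\end{equation*}
belongs to (E2) and not to (E1). For every locally bounded $K(t)$, positive initial functions give positive solutions, and then $x_1(t)\geq e^tx_1(0)$. Both plants satisfy the rank conditions in \eqref{ec:hautus} at every $s\in\mathbb C$.
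\end{obs}

\section{Delay-free Lyapunov redesign for TDS}
\label{sec:LR}
We return to system \eqref{ec:sys}. After a constant change of coordinates, $B=\begin{pmatrix}0&I\end{pmatrix}^T$. Split $x$ accordingly into $x^a\in\R^{n-k}$ and $x^b\in\R^k$, and let $\begin{pmatrix}F_j&H_j\end{pmatrix}$ be the first $n-k$ rows of $A_j$. If $k=n$, the terms containing $x^a$ are absent. For a periodic matrix $K$ of class $C^\infty$, define
\begin{equation}
\label{ec:w}
w(t):=x^b(t)-K(t)x^a(t),\qquad\mathcal S_t:=\{x\in\R^n:x^b=K(t)x^a\}.
\end{equation}
In these variables the system reads
\begin{align}
\label{ec:reduced}
\dot x^a(t)&=\sum_j\big(F_j+H_jK(t-h_j)\big)x^a(t-h_j)+\sum_jH_jw(t-h_j),\\
\label{ec:wdot}
\dot w(t)&=u(t)+d(t),
\end{align}
where
\begin{equation*}
d(t):=\delta(t,x_t)-\dot K(t)x^a(t)+\begin{pmatrix}-K(t)&I\end{pmatrix}\sum_jA_jx(t-h_j).
\end{equation*}
The \textit{sliding dynamics} is equation \eqref{ec:reduced} with $w=0$.

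\begin{theo}
\label{th:manifold}
For system \eqref{ec:sys} the following statements are equivalent.
\begin{itemize}
\item[(i)] Assumption \ref{ass:stab} holds.
\item[(ii)] For some periodic $K$ of class $C^\infty$, the sliding dynamics on $\mathcal S_t$ is exponentially stable.
\item[(iii)] There are a periodic $K$ of class $C^\infty$, numbers $k_0,a_1,a_2>0$, and a functional $V(t,\varphi)$, periodic in $t$ and quadratic in $\varphi$, such that
\begin{equation*}
a_1\|\varphi(0)\|^2\leq V(t,\varphi)\leq a_2\nh{\varphi}^2
\end{equation*}
and such that, with $u=-k_0w+v$, the function $V(t,x_t)$ is locally absolutely continuous and satisfies \eqref{ec:LR} almost everywhere, for all locally bounded measurable signals $v$ and $\delta$.
\end{itemize}
Moreover, if the rank condition of Assumption \ref{ass:stab} holds for $\operatorname{Re}s\geq-\nu$, where $\nu\geq0$, then the sliding dynamics can be made $\nu$-stable.
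\end{theo}
\begin{IEEEproof}
(i)$\Rightarrow$(ii). Regard the first $n-k$ equations of \eqref{ec:sys} as a plant \eqref{ec:plant} with state and output $x^a$ and input $x^b$. If a row vector $\psi$ annihilates both $sI-\sum_jF_je^{-sh_j}$ and $\sum_jH_je^{-sh_j}$, then $\begin{pmatrix}\psi&0\end{pmatrix}$ annihilates $\Delta(s)$ and $B$. So this plant inherits the rank condition. Theorem \ref{th:memoryless} gives (ii), and also the last assertion.

(ii)$\Rightarrow$(iii). The sliding dynamics is $\nu$-stable for some $\nu>0$. Let $Y(s,t)$ be its fundamental matrix, with $Y(s,t)=0$ for $s<t$. For $s\geq t$, let $\hat x(s;t,\varphi)$ be the solution of \eqref{ec:reduced} whose past values of $x^a$ and $w$ are those given by $x_t=\varphi$, and for which $w=0$ after time $t$. Set
\begin{equation*}
V_0(t,\varphi):=\int_t^\infty e^{2\nu(s-t)}\|\hat x(s;t,\varphi)\|^2ds.
\end{equation*}
This functional is periodic, quadratic, and bounded by $c\nh{\varphi}^2$. Along a solution of \eqref{ec:sys}, variation of constants gives
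\begin{equation*}
\frac{d}{dt}\hat x(s;t,x_t)=\sum_jY(s,t+h_j)H_jw(t)
\end{equation*}
for almost all $t<s$. By the Cauchy-Schwarz and Young inequalities,
\begin{equation*}
\dot V_0\leq-\|x^a\|^2-2\nu V_0+c\sqrt{V_0}\,\|w\|\leq-\|x^a\|^2+c\|w\|^2.
\end{equation*}
From \eqref{ec:reduced} and \eqref{ec:wdot}, there is $b_1>0$ with
\begin{equation*}
\frac{d}{dt}\big(\|w\|^2+\|x^a\|^2\big)\leq2w^T(u+\delta)+b_1\sum_{j=0}^m\|x(t-h_j)\|^2.
\end{equation*}
Define
\begin{equation*}
V(t,x_t):=\|w(t)\|^2+\|x^a(t)\|^2+b_1\sum_{j=1}^m\int_{t-h_j}^t\|x(s)\|^2ds+b_2V_0(t,x_t).
\end{equation*}
Then
\begin{equation*}
\dot V\leq2w^T(u+\delta)+(m+1)b_1\|x\|^2-b_2\|x^a\|^2+b_2c\|w\|^2.
\end{equation*}
Since $K$ is bounded, $\|x\|^2$ and $\|x^a\|^2+\|w\|^2$ are comparable uniformly in $t$. This gives the bounds on $V$. Taking first $b_2$ and then $k_0$ large gives \eqref{ec:LR}.

(iii)$\Rightarrow$(i). For $v=\delta=0$, inequality \eqref{ec:LR} makes every solution square integrable. The input of \eqref{ec:sys} is undelayed, so the function $\eta$ in \eqref{ec:eta} depends on $x$ only and is square integrable too. If (i) failed, we could have $\eta(t)=e^{\lambda t}\eta(0)$ with $\operatorname{Re}\lambda\geq0$ and $\eta(0)\neq0$, a contradiction.
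\end{IEEEproof}

Statement (iii) is the inequality needed for the classical redesign by unit control. For a continuous redesign we restrict the uncertainty as follows.
\begin{assum}
\label{ass:delta}
There is a known $L>0$ such that, for all $t,t'\geq0$ and $\varphi,\varphi'\in\mathcal X$,
\begin{equation*}
\|\delta(t,\varphi)-\delta(t',\varphi')\|\leq L(1+\nh{\varphi})|t-t'|+L\nh{\varphi-\varphi'}.
\end{equation*}
\end{assum}
\begin{obs}
The constant $L$ need not be small, $\delta(t,0)$ need not vanish, and $\delta$ may contain unknown constant or distributed delays in $[0,h]$. In \cite{Gomez2021}, the nonvanishing part of the uncertainty must have state derivatives that annihilate $B$. No such condition is imposed here. On the other hand, \cite{Gomez2021} allows nonlinear state-dependent bounds, so neither class contains the other.
\end{obs}

The entire control law is the generalized STA of \cite{Moreno2011,Vidal2017} with constant gains,
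\begin{equation}
\label{ec:sta}
u(t)=-\ell\,\xi_1(w(t))+\rho(t),\qquad\dot\rho(t)=-\ell^2\xi_2(w(t)),
\end{equation}
where
\begin{equation*}
\xi_1(w):=\frac{w}{\|w\|^{1/2}}+w,\qquad\xi_2(w):=\frac{w}{2\|w\|}+\frac{3w}{2\|w\|^{1/2}}+w.
\end{equation*}
It contains no nominal term and does not cancel the delayed states. Solutions are understood in the sense of Filippov: $\xi_1(0)=0$, and $\xi_2(0)$ is the closed ball of radius $1/2$. The closed loop is an upper semicontinuous functional differential inclusion with compact convex values and linear growth. Its solutions therefore exist and extend to $[0,\infty)$.

\begin{theo}
\label{th:sta}
Let Assumption \ref{ass:stab} hold, and choose $K$ and $\nu>0$ by Theorem \ref{th:manifold} so that the sliding dynamics is $\nu$-stable. For every $L>0$ there is $\ell_0$ with the following property. If $\ell\geq\ell_0$ and $\delta$ satisfies Assumption \ref{ass:delta}, then along every solution of \eqref{ec:sys}, \eqref{ec:w}, \eqref{ec:sta}:
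\begin{itemize}
\item[(a)] $u$ is continuous, and $x(t)\in\mathcal S_t$ for all $t$ beyond a finite time;
\item[(b)] $x(t)$ and $u(t)+\delta(t,x_t)$ are $O(e^{-\nu t})$.
\end{itemize}
Furthermore, the solution $x=0$, $\rho=-\delta(t,0)$ is Lyapunov stable.
\end{theo}
\begin{IEEEproof}
Let $\ell\geq1$. All constants below are independent of $\ell$ and of the solution. The signals $u$ and $d$ are continuous, so $x$ and $w$ are continuously differentiable for $t\geq0$. Hence $d$ is locally Lipschitz for $t\geq h$.

Following the quadratic construction of \cite{Moreno2011,Vidal2017}, put
\begin{equation*}
\zeta_1:=\ell\xi_1(w),\qquad\zeta_2:=\rho+d,\qquad W^2:=2\|\zeta_1\|^2-2\zeta_1^T\zeta_2+3\|\zeta_2\|^2,
\end{equation*}
so that $W\geq0$ is a norm of $\zeta=(\zeta_1,\zeta_2)$. We have $\dot w=\zeta_2-\zeta_1$ and $\|w\|+\|\dot w\|\leq cW$. For $w\neq0$, the Jacobian $\Xi$ of $\xi_1$ is symmetric and satisfies
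\begin{equation*}
\Xi\,\xi_1=\xi_2,\qquad\Xi\geq\Big(1+\frac{1}{2\|w\|^{1/2}}\Big)I.
\end{equation*}
Thus $\dot\zeta_1=\ell\Xi(\zeta_2-\zeta_1)$ and $\dot\zeta_2=-\ell\Xi\zeta_1+\dot d$. Using $\|w\|^{1/2}\leq\|\zeta\|/\ell$, we obtain
\begin{equation*}
\frac{d}{dt}W^2=-2\ell\big(\zeta_1^T\Xi\zeta_1+\zeta_2^T\Xi\zeta_2\big)+(6\zeta_2-2\zeta_1)^T\dot d\leq-2\ell\|\zeta\|^2-\ell^2\|\zeta\|+7\|\zeta\|\|\dot d\|.
\end{equation*}
So there are absolute constants $c_1,c_2>0$ with
\begin{equation}
\label{ec:W}
\dot W\leq-c_1\ell W-c_1\ell^2+c_2\|\dot d\|.
\end{equation}
If $w(t)=0$ and $W(t)>0$, then $\dot w(t)=\zeta_2(t)\neq0$, so this zero of $w$ is isolated. As $W$ is continuous, \eqref{ec:W} can be integrated over any subinterval of $[h,\infty)$ on which $W>0$.

Next we bound $\dot d$. Let $\bar W(t):=\max_{0\leq s\leq t}e^{\nu s}W(s)$. Variation of constants in \eqref{ec:reduced}, together with $x^b=w+Kx^a$, gives
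\begin{equation}
\label{ec:iss}
\nh{x_t}\leq ce^{-\nu t}\big(\nh{\varphi}+\bar W(t)\big),\qquad\|\dot x(t)\|\leq c\nh{x_t}+\|\dot w(t)\|,\qquad t\geq0.
\end{equation}
By Assumption \ref{ass:delta}, for almost all $t\geq h$,
\begin{equation*}
\|\dot d(t)\|\leq L+c\Big(\nh{x_t}+\sup_{[t-h,t]}\|\dot x\|\Big)\leq L+\frac{c_3}{c_2}e^{-\nu t}\big(\nh{\varphi}+\bar W(t)\big)
\end{equation*}
with some $c_3>0$. Choose $\ell_0\geq1$ such that $c_1\ell_0\geq\nu+2c_3$ and $c_1\ell_0^2\geq c_2L+1$. For $\ell\geq\ell_0$, $t\geq h$ and $W>0$, inequality \eqref{ec:W} becomes
\begin{equation}
\label{ec:W2}
\dot W\leq-(\nu+2c_3)W-1+c_3e^{-\nu t}\big(\nh{\varphi}+\bar W(t)\big).
\end{equation}

Fix $t_1\geq h$. By \eqref{ec:W2}, on $[h,t_1]$ the function $e^{\nu t}W(t)$ decreases whenever it exceeds $\frac12(\nh{\varphi}+\bar W(t_1))$. Hence $\bar W(t_1)\leq\max\{\bar W(h),\frac12(\nh{\varphi}+\bar W(t_1))\}$, which implies
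\begin{equation}
\label{ec:Wbar}
\bar W(t_1)\leq\max\{\bar W(h),\nh{\varphi}\}\qquad\text{for all }t_1\geq h.
\end{equation}
By \eqref{ec:iss}, $x(t)=O(e^{-\nu t})$. By \eqref{ec:W2}, $\dot W\leq-1/2$ for large $t$ as long as $W>0$. So $W$ reaches zero in finite time and stays there. From then on $w=0$ and $u=-d$, whence $\|u+\delta\|\leq c\nh{x_t}$. This proves (a) and (b).

It remains to prove stability. Consider any solution with $\varphi=0$ and $\rho(0)=-\delta(0,0)$. It is Lipschitz on $[-h,h]$, so the bound on $\dot d$ holds from $t=0$ on. Then \eqref{ec:Wbar} holds with $\bar W(0)=0$ in place of $\bar W(h)$. Thus $W\equiv0$, $x\equiv0$ and $\rho=-\delta(t,0)$.

Now take a sequence of solutions with $\varphi\to0$ and $\rho(0)\to-\delta(0,0)$. They are bounded and uniformly Lipschitz on $[0,h]$. Every uniform limit of a subsequence solves the inclusion, so it is the solution just found. Hence $\bar W(h)\to0$ along the sequence. Stability follows from \eqref{ec:Wbar}, \eqref{ec:iss} and the bound $\|\rho+\delta(t,0)\|\leq c(W+\nh{x_t})$.
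\end{IEEEproof}

The design consists of four steps:
\begin{enumerate}
\item Check Assumption \ref{ass:stab} and extract the matrices $F_j$, $H_j$.
\item Obtain $K$ from the proof of Theorem \ref{th:memoryless}, applied to the plant with state $x^a$ and input $x^b$.
\item Form the sliding variable \eqref{ec:w}.
\item Apply \eqref{ec:sta} with $\ell\geq\ell_0$.
\end{enumerate}
The nominal matrices and delays are used off line, to find $K$ and $\ell_0$. On line, the controller needs only $x(t)$, a clock, and the $k$ integrators of the STA.

\section{Examples}
\label{sec:ex}
Neither of the following systems can be treated on a fixed smooth delay-free manifold. In the first, a periodic manifold is available in closed form.

\begin{example}
Consider
\begin{equation*}
\dot x_1(t)=x_1(t)+x_2(t-1)-x_2(t-2),\qquad\dot x_2(t)=u(t)+\delta(t,x_t).
\end{equation*}
Assumption \ref{ass:stab} holds because $s-1$ and $e^{-s}-e^{-2s}$ have no common zero.

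A fixed $C^1$ manifold through the origin that is transversal to $B$ is locally a graph $x_2=f(x_1)$. The linearized sliding dynamics has the characteristic function
\begin{equation*}
s-1-f'(0)(e^{-s}-e^{-2s}).
\end{equation*}
This equals $-1$ at $s=0$ and tends to $+\infty$ along the positive axis. It has a positive root, so the sliding dynamics is unstable for every $f$. In particular, the hypotheses of \cite{Gomez2021} cannot be met.

Let $\vartheta\in C_c^\infty((0,1))$ have integral one, and let $K$ be the $3$-periodic function equal to $-\frac{e^2}{e-1}\vartheta$ on $[0,3]$. This is an act-and-wait gain. On the manifold $x_2=K(t)x_1$ we have $x_1(t)=e^tx_1(0)$ for $t\in[0,1]$, and
\begin{equation*}
x_1(3)=e^3\Big(1+(e^{-1}-e^{-2})\int_0^1K(s)\,ds\Big)x_1(0)=0.
\end{equation*}
Since $x_2=0$ on $[1,3]$, the sliding motion vanishes for $t\geq3$. By Theorem \ref{th:sta}, under Assumption \ref{ass:delta} and for large $\ell$, controller \eqref{ec:sta} brings the whole state to the origin in finite time.
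\end{example}

\begin{example}
Consider
\begin{equation*}
\dot x_1(t)=x_1(t-\sqrt2)+x_2(t)-x_2(t-1),\qquad\dot x_2(t)=u(t)+\delta(t,x_t).
\end{equation*}
On a fixed manifold $x_2=f(x_1)$ the characteristic function is $s-e^{-\sqrt2s}-f'(0)(1-e^{-s})$, which again has a positive root. No choice of $K$ removes the term $x_1(t-\sqrt2)$, so waiting does not make the sliding dynamics finite-dimensional.

A common zero of $1-e^{-s}$ and $s-e^{-\sqrt2s}$ would be an integer multiple of $2\pi i$ of modulus one, which is impossible. So the rank condition holds on all of $\mathbb C$. By Theorems \ref{th:manifold} and \ref{th:sta}, for every $\nu>0$ and $L>0$ there are a periodic line $x_2=K(t)x_1$ and a gain $\ell$ such that \eqref{ec:sta} yields $x(t)=O(e^{-\nu t})$ under Assumption \ref{ass:delta}.
\end{example}

\section{Conclusions}
\label{sec:conc}
For linear systems with constant pointwise state delays, stabilizability is the exact condition for the existence of a stable delay-free sliding manifold, once the manifold is allowed to be periodic. Lyapunov redesign with a delay-free sliding variable therefore needs no further hypothesis on the nominal system. For globally Lipschitz matched uncertainties, the STA can then be used without delayed measurements.

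The underlying theorem settles Brockett's problem for retarded systems with pointwise delays under state feedback, and under output feedback outside the classes (E1) and (E2). We have not characterized output stabilizability inside these classes. The construction may require long periods and large gains, and their smallest possible values remain to be determined.

\appendix
\begin{propo}
\label{prop:one}
Let plant \eqref{ec:plant} satisfy one of (C1)--(C3), and let $\gamma\geq0$. There are $\tau>h$ and $\kappa>0$ such that every $\chi\in\mathcal R$ admits a gain $K$ satisfying \eqref{ec:kill}.
\end{propo}

By \eqref{ec:moment}, any input with $\mu(u)=-\chi$ removes the modes in $E_\gamma$. The difficulty is that a bounded gain produces no input when $y=0$. We therefore first find an input whose output cannot stick at zero, and then realize a nearby input by feedback.

We use the following form of parametric transversality.
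\begin{itemize}
\item[(T)] Let $J$ be a compact interval, let $Z:\R\to\R^2$ be smooth, and let $p\mapsto Z_p$ be a linear map from a vector space $\mathcal P$ into $C^\infty(\R,\R^2)$. Suppose that $p\mapsto Z_p(t)$ is onto for every $t\in J$. Then $\mathcal P$ has a finite-dimensional subspace $\mathcal P'$ such that, for almost every $p\in\mathcal P'$, the function $Z+Z_p$ has no zero in $J$ and its first component is nonzero at both ends of $J$.
\end{itemize}
Indeed, by compactness we can choose $\mathcal P'$ so that the maps remain onto for all $t$ in a neighborhood of $J$. The zeros of $(t,p)\mapsto Z(t)+Z_p(t)$ then form a manifold of dimension $\dim\mathcal P'-1$, whose projection to $\mathcal P'$ has measure zero. The conditions at the ends exclude two affine hyperplanes.

\begin{IEEEproof}[Proof of Proposition \ref{prop:one}]
\textit{1) An open-loop input}. Fix $\chi_*\in\mathcal R\setminus\mathcal U$. We construct a compact set $\Sigma\subset(0,\infty)$ and a smooth input $\bar u$ supported in $\Sigma$, with $\mu(\bar u)=-\chi_*$, whose output $\bar y:=y_{\chi_*}+g*\bar u$ satisfies
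\begin{equation}
\label{ec:regular}
\big(\bar y(t),\ \dot{\bar y}(t)-\theta D_0\bar u(t)\big)\neq(0,0)\qquad\text{for all }t\in\Sigma,\ \theta\in[0,1].
\end{equation}

Choose $\cv$ and a break point $\tau_1>0$ such that the row function $f:=\cv^Tg$ is not analytic at $\tau_1$. Under (C1) we choose them with $\cv^TD_{\tau_1}\neq0$, and under (C2) with $\cv^TD_0=0$. The function $y_{\chi_*}$ is analytic and not identically zero. So there are $t_0,\sigma>0$ such that it has no zero in
\begin{equation*}
J_1:=[t_0,t_0+3\sigma].
\end{equation*}
We take $\sigma$ so small that $3\sigma<\tau_1$ and no other break point lies within distance $3\sigma$ of $\tau_1$. Put
\begin{equation*}
J_2=[a,b]:=[t_0+\tau_1+\sigma,\ t_0+\tau_1+2\sigma],\qquad\Sigma:=J_1\cup J_2.
\end{equation*}
The interval $J_2$ lies to the right of $J_1$. For $t\in J_2$, the set $t-J_1$ is a neighborhood of $\tau_1$ contained in $[\tau_1-2\sigma,\tau_1+2\sigma]$. Fix a linear right inverse $R:\mathcal R\to C_c^\infty(J_1)$ of $\mu$, and an input $u_1\in C_c^\infty(J_2)$ with $\mu(u_1)=-\chi_*$.

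Let $\mathcal P:=C_c^\infty(J_1)\cap\ker\mu$. For every $t\in J_2$, the map
\begin{equation*}
\mathcal P\ni p\mapsto\Big((f*p)(t),\ \tfrac{d}{dt}(f*p)(t)\Big)
\end{equation*}
is onto $\R^2$. Otherwise a nontrivial combination of its components, with coefficients $\beta_0,\beta_1$, would vanish on $\mathcal P$. On $C_c^\infty(J_1)$ this combination would then be a linear function of $\mu(p)$. By the form of $\mu$, the distribution $\beta_0f+\beta_1\dot f$ would be analytic near $\tau_1$. So would $f$, contrary to the choice of $\tau_1$.

By (T), there is an arbitrarily small $p\in\mathcal P$ such that the input $u_2:=u_1+p$ and its output $y_2$ have the following properties. We have $\mu(u_2)=-\chi_*$, the output $y_2$ has no zero in $J_1$, and $\eta_2:=\cv^Ty_2$ has only simple zeros in $J_2$, none of them at $a$ or $b$. We now distinguish the three conditions.

\textit{Case} (C2). As $\cv^TD_0=0$, the input $\bar u=u_2$ satisfies \eqref{ec:regular}.

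\textit{Case} (C3). Choose a compact interval $J_3\subset(a,b)$ such that $y_2$ has no zero in the closure of $J_2\setminus J_3$. Let $\Pi$ be a matrix whose two rows are linearly independent vectors of $\mathcal Y_0$. Since $g$ is analytic on $(0,h_1)$, no nontrivial combination of the rows of $\Pi g$ vanishes on a right neighborhood of zero. Hence, for $t\in J_3$, the map $p\mapsto\Pi(g*p)(t)$ sends $C_c^\infty((a,t))$ onto $\R^2$. Adding an element of $C_c^\infty((t,b))$ makes $\mu(p)=0$ and does not change this value. So (T) applies on $J_3$, with $Z=\Pi y_2$ and the space $C_c^\infty(J_2)\cap\ker\mu$. For a suitable small $p$ in this space, the output of $\bar u:=u_2+p$ has no zero in $\Sigma$. This gives \eqref{ec:regular}.

\textit{Case} (C1). We use the jump of $g$ to make the output cross zero steeply. Let $t_1,\dots,t_r$ be the zeros of $\eta_2$ in $J_2$. If there are none, take $\bar u=u_2$. Otherwise choose:
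\begin{itemize}
\item a vector $\bv$ with $\cv^TD_{\tau_1}\bv=1$;
\item an odd $\vartheta\in C_c^\infty((-1,1))$ with $s\vartheta(s)\geq0$ for all $s$, and $\vartheta(s)=s$ near zero;
\item numbers $s_i$ with the sign of $\dot\eta_2(t_i)$ and $|s_i|>\max_t|\cv^TD_0u_1(t)|$.
\end{itemize}
For small $\varepsilon>0$, define
\begin{equation*}
\pi_\varepsilon(t):=\varepsilon\sum_{i=1}^rs_i\vartheta\Big(\frac{t-t_i}{\varepsilon}\Big),\qquad p_\varepsilon(t):=\dot\pi_\varepsilon(t+\tau_1)\bv,\qquad\bar u:=u_2+p_\varepsilon-R\mu(p_\varepsilon).
\end{equation*}
Then $p_\varepsilon\in C_c^\infty(J_1)$, $\mu(\bar u)=-\chi_*$, and $\bar u=u_1$ on $J_2$. The $L^1$ norms of $\pi_\varepsilon$ and $\dot\pi_\varepsilon$ are $O(\varepsilon^2)$ and $O(\varepsilon)$, respectively. Integration by parts gives $\mu(p_\varepsilon)=O(\varepsilon^2)$. Thus $\bar y=y_2+O(\varepsilon)$, and $\bar y$ has no zero in $J_1$.

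On $(\tau_1-3\sigma,\tau_1+3\sigma)$, the derivative of $f\bv$ is the unit mass at $\tau_1$ plus a bounded function. Therefore $\bar\eta:=\cv^T\bar y$ satisfies, uniformly on $J_2$,
\begin{equation*}
\bar\eta=\eta_2+\pi_\varepsilon+O(\varepsilon^2),\qquad\dot{\bar\eta}=\dot\eta_2+\dot\pi_\varepsilon+O(\varepsilon).
\end{equation*}
On $J_2$ we have $|\eta_2(t)|\geq c\min_i|t-t_i|$ and, for small $\varepsilon$, $\eta_2\pi_\varepsilon\geq0$. So each zero $t\in J_2$ of $\bar\eta$ lies within $O(\varepsilon^2)$ of some $t_i$. At such a point $\dot\pi_\varepsilon(t)=s_i$, and for small $\varepsilon$
\begin{equation*}
|\dot{\bar\eta}(t)|=|\dot\eta_2(t_i)|+|s_i|+O(\varepsilon)>|\cv^TD_0\bar u(t)|.
\end{equation*}
This gives \eqref{ec:regular}.

\textit{2) Realization by feedback}. Fix a Euclidean norm on $\mathcal R$. By compactness there is $\varrho>0$ such that \eqref{ec:regular} remains true for
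\begin{equation*}
\bar u_\omega:=\bar u+R\omega,\qquad\bar y_\omega:=y_{\chi_*}+g*\bar u_\omega,\qquad\omega\in\mathcal R,\ \|\omega\|\leq\varrho.
\end{equation*}
For $\varepsilon>0$ and $\chi\in\mathcal R$, consider
\begin{equation}
\label{ec:volterra}
y=y_\chi+g*u,\qquad u=\frac{\|y\|^2}{\|y\|^2+\varepsilon^2}\,\bar u_\omega.
\end{equation}
This Volterra equation has a locally bounded kernel and a globally Lipschitz nonlinearity. It has a unique continuous solution, which depends continuously on $\omega$. Since $g$ has locally bounded variation, convolution with $g$ gains one derivative. By induction, $y$ and $u$ are smooth. Moreover, $u=Ky$ for the smooth gain
\begin{equation}
\label{ec:gain}
K(t):=\frac{\bar u_\omega(t)y^T(t)}{\|y(t)\|^2+\varepsilon^2},\qquad\|K(t)\|\leq\frac{\|\bar u_\omega(t)\|}{2\varepsilon},
\end{equation}
which is supported in $\Sigma$. So $u$ and $y$ are the input and output of the linear loop with this gain and with $x_0=\chi$.

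We claim that for some $\varepsilon\in(0,\varrho/2]$,
\begin{equation}
\label{ec:claim}
\|\mu(u)-\mu(\bar u_\omega)\|\leq\varrho/2\qquad\text{whenever }\|\chi-\chi_*\|\leq\varepsilon,\ \|\omega\|\leq\varrho.
\end{equation}
Suppose not. Then there are $\varepsilon_i\to0$, $\chi_i\to\chi_*$ and $\omega_i\to\omega$ whose solutions $(u^i,y^i)$ of \eqref{ec:volterra} violate the bound. After passing to a subsequence, the functions $\varepsilon_i^2/(\|y^i\|^2+\varepsilon_i^2)$ converge weakly-$*$ in $L^\infty$ to a function $\theta$ with values in $[0,1]$. Then $y^i$ converges pointwise to the continuous function
\begin{equation*}
y^\infty=\bar y_\omega-g*(\theta\bar u_\omega).
\end{equation*}
By dominated convergence, $\theta=0$ almost everywhere on the set where $y^\infty\neq0$.

Assume that $\theta\bar u_\omega$ is not zero almost everywhere, and let $t_*\in\Sigma$ be the smallest point of its essential support. Then $y^\infty(t_*)=\bar y_\omega(t_*)$. If this value is nonzero, $y^\infty$ has no zero near $t_*$. If it is zero, then as $t\downarrow t_*$,
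\begin{equation*}
y^\infty(t)=(t-t_*)\big(\dot{\bar y}_\omega(t_*)-\bar\theta(t)D_0\bar u_\omega(t_*)\big)+o(t-t_*),
\end{equation*}
where $\bar\theta(t)\in[0,1]$ is the mean of $\theta$ over $[t_*,t]$. By \eqref{ec:regular}, the vector in parentheses is bounded away from zero. In either case $y^\infty\neq0$ on an open interval with left end $t_*$. So $\theta=0$ almost everywhere on that interval, which contradicts the definition of $t_*$.

Hence $\theta\bar u_\omega=0$ almost everywhere, and $\mu(u^i)-\mu(\bar u_{\omega_i})\to0$. This contradiction proves \eqref{ec:claim}.

Fix $\varepsilon$ as in \eqref{ec:claim}, and let $\|\chi-\chi_*\|\leq\varepsilon$. Since $\mu(\bar u_\omega)=\omega-\chi_*$, we have
\begin{equation*}
\omega-\big(\chi+\mu(u)\big)=(\chi_*-\chi)+\big(\mu(\bar u_\omega)-\mu(u)\big).
\end{equation*}
As a function of $\omega$, this expression maps the ball $\|\omega\|\leq\varrho$ of $\mathcal R$ continuously into itself. By Brouwer's theorem it has a fixed point, and there $\chi+\mu(u)=0$. By \eqref{ec:moment}, the gain \eqref{ec:gain} then gives $P_\gamma M_K\chi=0$ for every $\tau>h+\max\Sigma$. The bounds on its size and support are the same for all $\chi\in\mathcal R$ with $\|\chi-\chi_*\|\leq\varepsilon$.

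\textit{3) Uniformity}. Let $\mathcal R'$ be a complement of $\mathcal R\cap\mathcal U$ in $\mathcal R$. Finitely many of the neighborhoods from part 2 cover the unit sphere of $\mathcal R'$, and they provide common values of $\tau$ and $\kappa$. Write $\chi\in\mathcal R$ as $\chi'+\chi''$ with $\chi'\in\mathcal R'$ and $\chi''\in\mathcal U$. Take the gain associated with $\chi'/\|\chi'\|$, or $K=0$ if $\chi'=0$. Since $M_K$ is linear, $P_\gamma M_K\chi=S(\tau)\chi''\in\mathcal U$.
\end{IEEEproof}

\end{document}
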